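# A Short Convergence Proof for the D-Gap Methods of Solodov and Tseng

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Tseng gave two unconstrained methods for variational inequalities with a continuously differentiable monotone mapping and a compact convex feasible set. Both methods minimize the D-gap function while adjusting its two parameters. We give a shorter proof of their main convergence theorem, which concerns the method with a gradient stopping test. The proof rests on one inequality, which bounds the D-gap function by a directional derivative plus an explicit remainder. It also weakens the condition on the tolerance function under which, for a strongly monotone mapping, the parameters change only finitely often unless an iterate is an exact solution. A short proof for their derivative-free method is included.

**Keywords:** monotone variational inequalities, regularized-gap function, D-gap function, descent methods, global convergence

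## 1. Introduction

Let $X\subset\Re^n$ be nonempty, closed and convex, and let $F:\Re^n\to\Re^n$ be monotone and continuously differentiable. The variational inequality problem (VI) asks for a point $x\in X$ such that

$$F(x)^T(y-x)\ge 0\quad\forall y\in X .$$

For any $\alpha>0$, its solutions are the fixed points of

$$y_\alpha(x):=\mathrm{Proj}_X[x-\alpha F(x)]. \tag{1}$$

The point $y_\alpha(x)$ is the unique maximizer in the *regularized-gap* function of Auchmuty [1] and Fukushima [4],

$$g_\alpha(x):=\max_{y\in X}\Big\{F(x)^T(x-y)-\frac1{2\alpha}\|x-y\|^2\Big\}. \tag{2}$$

Extending the implicit Lagrangian of Mangasarian and Solodov [6], Peng [7] and Yamashita, Taji and Fukushima [11] introduced the *D-gap* function

$$h_{\alpha,\beta}(x):=g_\alpha(x)-g_\beta(x),\qquad \alpha>\beta>0. \tag{3}$$

This function is nonnegative on $\Re^n$ and vanishes exactly at the solutions of VI. If $F$ is merely monotone, however, it can have other stationary points [10].

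For bounded $X$, Solodov and Tseng [9] overcame this difficulty by increasing $\alpha$ and decreasing $\beta$ during the minimization. Their model was a feasible method of Zhu and Marcotte [12] based on $g_\alpha$. Their main result, [9, Theorem 3], treats a method that changes the parameters whenever $\nabla h_{\alpha,\beta}$ is small. A companion result, [9, Theorem 2], treats a derivative-free method.

Among later works, Facchinei and Pang [3, Chapter 10] give a textbook account of D-gap methods. Bigi and Passacantando [2] use a family of D-gap functions in a different algorithm for equilibrium problems. Li, Meng and Yang [5] obtain error bounds and linear convergence with fixed parameters, under a restricted form of strong monotonicity. We know of no proofs of the two theorems shorter than those in [9], and our detailed comparison is with [9] only.

The analysis in [9] differentiates $h_{\alpha,\beta}$ along $y_\beta(x)-y_\alpha(x)$ and then passes through auxiliary quantities to an estimate of $g_\alpha$. We differentiate along $x-y_\alpha(x)$ instead, which gives an upper bound on $h_{\alpha,\beta}$ itself (Lemma 2). When the parameters change infinitely often, this one bound yields the feasibility of the cluster points, their optimality under the rules for $\alpha$ given in [9], and the assertion about strongly monotone $F$. For that last assertion we need a weaker hypothesis than [9]. We also make explicit a necessary exception that [9] leaves unstated, namely that an iterate may be an exact solution (Note 2).

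Apart from elementary facts, the only result we quote without proof is Fukushima's formula for $\nabla g_\alpha$. Section 2 recalls it, Section 3 proves the inequality, and Section 4 proves both theorems.

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The columns of $\nabla F(x)$ are the gradients of the components of $F$. Monotonicity gives $u^T\nabla F(x)u\ge0$ for all $x,u\in\Re^n$. Strong monotonicity with modulus $\sigma>0$ gives $u^T\nabla F(x)u\ge\sigma\|u\|^2$.

## 2. Regularized-gap function

The projection (1) is characterized by

$$\big(x-y_\alpha(x)-\alpha F(x)\big)^T\big(y-y_\alpha(x)\big)\le0\quad\forall y\in X. \tag{4}$$

Fukushima [4] showed that $g_\alpha$ is continuously differentiable on $\Re^n$, with

$$\nabla g_\alpha(x)=F(x)+\Big(\nabla F(x)-\frac1\alpha I\Big)(x-y_\alpha(x)). \tag{5}$$

This is the gradient in $x$ of the maximand in (2), evaluated at the maximizer.

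Taking the inner product of (5) with $x-y_\alpha(x)$ and using monotonicity gives

$$g_\alpha(x)\le\nabla g_\alpha(x)^T(x-y_\alpha(x))+\frac1{2\alpha}\|x-y_\alpha(x)\|^2. \tag{6}$$

This inequality underlies the method of Zhu and Marcotte [12], and appears in this form in [9, (7)]. We do not use it, but it is the model for Lemma 2.

## 3. D-gap function

Fix $\alpha>\beta>0$ and $x\in\Re^n$, and write

$$p:=x-y_\alpha(x),\qquad q:=x-y_\beta(x),\qquad J:=\nabla F(x).$$

By (2), (3) and (5),

$$h_{\alpha,\beta}(x)=F(x)^T(p-q)-\frac{\|p\|^2}{2\alpha}+\frac{\|q\|^2}{2\beta}, \tag{7}$$

$$\nabla h_{\alpha,\beta}(x)=J(p-q)-\frac p\alpha+\frac q\beta. \tag{8}$$

Apply (4) for $\alpha$ with $y=y_\beta(x)$, and for $\beta$ with $y=y_\alpha(x)$. This gives

$$\frac1\alpha\,p^T(p-q)\ \le\ F(x)^T(p-q)\ \le\ \frac1\beta\,q^T(p-q). \tag{9}$$

The methods of [9] are stated in terms of

$$a_{\alpha,\beta}(x):=\frac{h_{\alpha,\beta}(x)}{1/\beta-1/\alpha},\qquad e_{\alpha,\beta}(x):=\Big(\frac q\beta-\frac p\alpha\Big)^T(p-q).$$

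By (9), $e_{\alpha,\beta}(x)\ge0$. This fact and the following lemma are standard [11].

**Lemma 1.** *For any $\alpha>\beta>0$ and $x\in\Re^n$,*

$$\mathrm{dist}(x,X)^2\le\|q\|^2\le 2a_{\alpha,\beta}(x). \tag{10}$$

*In particular, $h_{\alpha,\beta}\ge0$, and every zero of $h_{\alpha,\beta}$ solves VI.*

**Proof:** The point $y_\beta(x)$ lies in $X$. Using it as $y$ in (2) gives $g_\alpha(x)\ge g_\beta(x)+\frac12(1/\beta-1/\alpha)\|q\|^2$. □

The next lemma is the key step. It says that (6) remains true for the D-gap function, up to a term proportional to $\beta$.

**Lemma 2.** *For any $\alpha>\beta>0$ and $x\in\Re^n$,*

$$h_{\alpha,\beta}(x)\le\nabla h_{\alpha,\beta}(x)^Tp+\frac12\Big(\frac1\alpha+\beta\|J\|^2\Big)\|p\|^2. \tag{11}$$

**Proof:** By (7) and the right-hand inequality in (9),

$$h_{\alpha,\beta}(x)\le\frac{p^Tq}\beta-\frac{\|p\|^2}{2\alpha}-\frac{\|q\|^2}{2\beta}.$$

By (8) and $p^TJp\ge0$,

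$$\nabla h_{\alpha,\beta}(x)^Tp\ge\frac{p^Tq}\beta-\frac{\|p\|^2}\alpha-p^TJq .$$

Subtract the second inequality from the first, and use $p^TJq\le\frac\beta2\|J\|^2\|p\|^2+\frac1{2\beta}\|q\|^2$. □

The vector $-p$ has been used before as a search direction for the D-gap function with fixed parameters; see [5] and its references. We have not seen (11) in the literature.

## 4. Convergence of the two methods

From now on $X$ is bounded. Both methods start from any $x^0\in\Re^n$ and $\alpha^0>\beta^0>0$. They generate points $x^k$ and parameters $\alpha^k\ge\alpha^{k-1}$ and $0<\beta^k\le\beta^{k-1}$. We write $h^k,a^k,e^k,p^k,q^k$ for the quantities of Section 3 at $(x^k,\alpha^k,\beta^k)$. A *descent method* is one whose steps do not increase the objective.

Two choices of $\{\alpha^k\}$ are considered in [9], and we call both *admissible*. The first is any choice with $\alpha^k\to\infty$. The second is the adaptive rule

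$$\alpha^k=\begin{cases}\alpha^{k-1}&\text{if }h^{k-1}\le\nu^{k-1},\\ \mu\alpha^{k-1}&\text{otherwise,}\end{cases} \tag{12}$$

where $\mu>1$ and $0<\nu^k\to0$.

We measure progress by the initial D-gap function. By continuity and Lemma 1, every cluster point of $\{x^k\}$ solves VI once we show that

$$h_{\alpha^0,\beta^0}(x^k)\to0. \tag{13}$$

By (2), $g_\alpha(x)$ is nondecreasing in $\alpha$, so

$$0\le h_{\alpha^0,\beta^0}(x^k)\le h^k. \tag{14}$$

If (12) increases $\alpha^k$ only finitely often, then $h^k\le\nu^k$ for all large $k$, and (13) follows from (14). Hence, for admissible $\{\alpha^k\}$, *it suffices to prove (13) when $\alpha^k\to\infty$.*

We number the methods as in [9], beginning with the derivative-free one.

**Algorithm 1.** *Take $\epsilon^k>0$, $\eta^k\ge0$ and $\theta^k\in[0,1)$ with*

$$\epsilon^k\to0,\qquad \frac{\eta^k}{1-\theta^k}\to0,\qquad \sum_k(1-\theta^k)=\infty .$$

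**Iteration $k\ge1$.** *Select $\alpha^k\ge\alpha^{k-1}$, and then $0<\beta^k\le\beta^{k-1}$ and $\hat x^k\in\Re^n$ with*

$$a_{\alpha^k,\beta^k}(\hat x^k)\le\eta^k+\theta^ka^{k-1}.$$

*From $\hat x^k$, run a descent method on $h_{\alpha^k,\beta^k}$, safeguarded by the direction $y_{\alpha^k}(x)-y_{\beta^k}(x)$, until it reaches a point $x^k$ with $e^k\le\epsilon^k$.*

**Theorem 1** ([9, Theorem 2])**.** *Let $X$ be bounded, and let $\{x^k\}_{k\ge0}$ be generated by Algorithm 1. Then $\{x^k\}$ is bounded and its cluster points lie in $X$. If $\{\alpha^k\}$ is admissible, they solve VI.*

**Proof:** Descent gives $a^k\le\eta^k+\theta^ka^{k-1}$, and a standard argument (cf. [8]) shows that $a^k\to0$. Indeed, fix $\delta>0$. For large $k$ we have $\eta^k\le(1-\theta^k)\delta$, so $a^k-\delta\le\theta^k(a^{k-1}-\delta)$. Every tail product of the $\theta^k$ is zero, because $\sum_k(1-\theta^k)=\infty$. Thus $\limsup_k a^k\le\delta$. By (10), $\{x^k\}$ is bounded and its cluster points lie in $X$.

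By (2),

$$g_{\alpha^0}(x^k)\le g_{\alpha^k}(x^k)\le F(x^k)^Tp^k,\qquad g_{\beta^0}(x^k)\ge F(x^k)^Tq^k-\frac{\|q^k\|^2}{2\beta^0}.$$

Subtracting, and using (10) and then (9), we obtain

$$h_{\alpha^0,\beta^0}(x^k)\le F(x^k)^T(p^k-q^k)+\frac{a^k}{\beta^0}\le e^k+\frac{(p^k)^T(p^k-q^k)}{\alpha^k}+\frac{a^k}{\beta^0}.$$

Since $p^k$ and $q^k$ are bounded and $e^k\le\epsilon^k$, this proves (13) when $\alpha^k\to\infty$. □

We now turn to the second method and the main theorem, whose proof does not use Theorem 1.

**Algorithm 2.** *Take $\omega\in(0,1)$ and summable nonnegative sequences $\{\rho^k\}$ and $\{\eta^k\}$ with $\rho^k+\eta^k>0$. Take a continuous $\phi:\Re_+\to\Re_+$ that vanishes at $0$ and nowhere else.*

**Iteration $k\ge1$.** *Select $\alpha^k\ge\alpha^{k-1}$, and then $0<\beta^k\le\omega\beta^{k-1}$ with*

$$a_{\alpha^k,\beta^k}(x^{k-1})\le(1+\rho^k)a^{k-1}+\eta^k. \tag{15}$$

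*From $x^{k-1}$, run a descent method on $h_{\alpha^k,\beta^k}$. Its decrease per step must stay bounded away from zero whenever its iterates are bounded and their gradients stay bounded away from zero. If it reaches a point $x$ with*

$$\|\nabla h_{\alpha^k,\beta^k}(x)\|\le\phi\big(a_{\alpha^k,\beta^k}(x)\big), \tag{16}$$

*set $x^k:=x$. Otherwise iteration $k$ never ends, and $x^k$ is not obtained.*

**Note 1.** Condition (15) holds for all sufficiently small $\beta^k$. To see this, fix $x=x^{k-1}$ and $\alpha=\alpha^k$, and let $\beta\to0$. Then $q\to x-\mathrm{Proj}_X[x]$, so (7) and (10) give

$$a_{\alpha,\beta}(x)\to\tfrac12\,\mathrm{dist}(x,X)^2\le a^{k-1}.$$

If $a^{k-1}>0$, this limit is strictly below the right-hand side of (15). If $a^{k-1}=0$, then $x$ solves VI, so $p=q=0$ and the left-hand side of (15) is zero.

**Theorem 2** (cf. [9, Theorem 3])**.** *Let $X$ be bounded, and run Algorithm 2.*

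*(a) If $x^k$ is obtained for every $k$, then $\{x^k\}$ is bounded, $\beta^k\to0$, and the cluster points of $\{x^k\}$ lie in $X$. If in addition $\{\alpha^k\}$ is admissible, they solve VI.*

*(b) If iteration $k$ does not produce $x^k$, then the iterates of its descent method are bounded, $h_{\alpha^k,\beta^k}$ tends to zero along them, and their cluster points solve VI.*

*(c) If $F$ is strongly monotone and $\limsup_{t\downarrow0}\phi(t)/\sqrt t<\infty$, then either case (b) occurs or $x^k$ solves VI exactly for all large $k$.*

**Proof:** (a) Since $\beta^k\le\omega\beta^{k-1}$ and $\alpha^k\ge\alpha^0$, we have $\beta^k\to0$ and $c^k:=1/\beta^k-1/\alpha^k\to\infty$. Descent and (15) give $a^k\le(1+\rho^k)a^{k-1}+\eta^k$, so

$$a^k\le\Big(a^0+\sum_{j=1}^\infty\eta^j\Big)\prod_{j=1}^\infty(1+\rho^j)<\infty .$$

By (10), $\{x^k\}$ is bounded. Hence $\{p^k\}$ is bounded and $L:=\sup_k\|\nabla F(x^k)\|$ is finite. Lemma 2 and (16) now give, for $k\ge1$,

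$$c^ka^k=h^k\le\phi(a^k)\|p^k\|+\frac12\Big(\frac1{\alpha^k}+L^2\beta^k\Big)\|p^k\|^2. \tag{17}$$

The right-hand side is bounded and $c^k\to\infty$, so $a^k\to0$. By (10), the cluster points lie in $X$. Moreover $\phi(a^k)\to0$. So if $\alpha^k\to\infty$, the right-hand side of (17) tends to zero, and (14) gives (13).

(b) Let $z^j$ be the iterates of the descent method. The numbers $t^j:=a_{\alpha^k,\beta^k}(z^j)$ decrease to some $\bar t\ge0$, so $\{z^j\}$ is bounded by (10). Since (16) fails at every $z^j$,

$$\|\nabla h_{\alpha^k,\beta^k}(z^j)\|>\phi(t^j)\to\phi(\bar t).$$

If $\bar t>0$, then from some point on every step lowers $h_{\alpha^k,\beta^k}$ by at least a fixed positive amount. This is impossible for a nonnegative function. Thus $\bar t=0$, and the cluster points solve VI by Lemma 1.

(c) Suppose that (b) does not occur, so that (17) holds and $a^k\to0$. Then $\phi(a^k)=O(\sqrt{a^k})$. Let $\sigma$ be the modulus of strong monotonicity. By (8), $e^k\ge0$ and (16),

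$$\sigma\|p^k-q^k\|^2\le\nabla h_{\alpha^k,\beta^k}(x^k)^T(p^k-q^k)\le\phi(a^k)\|p^k-q^k\| .$$

With (10), this gives $\|p^k\|\le\sqrt{2a^k}+\phi(a^k)/\sigma=O(\sqrt{a^k})$. So (17) yields $c^ka^k\le Ca^k$ for some constant $C$ and all large $k$. Since $c^k\to\infty$, we have $a^k=0$ for all large $k$, and these $x^k$ solve VI by Lemma 1. □

**Note 2.** Part (c) corresponds to the last assertion of [9, Theorem 3(b)]. That assertion assumes the stronger condition $\phi(t)/\sqrt t\to0$, which excludes $\phi(t)=\sqrt t$. It also does not mention the alternative of an exact solution, which cannot be omitted. For if $x^0$ solves VI, then $h_{\alpha,\beta}$ and its gradient vanish at $x^0$ for all parameters, so $x^k=x^0$ passes (16) for every $k$. Under the usual convention that the algorithm stops at an exact solution, (c) says that only finitely many $x^k$ are obtained. This is the conclusion of [9].

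**Note 3.** As in [9], parts (a) and (c) use only two properties of $x^k$: the test (16), and $h_{\alpha^k,\beta^k}(x^k)\le h_{\alpha^k,\beta^k}(x^{k-1})$. In case (a), the proof also gives explicit estimates. By (10), (14) and (17),

$$a^k=O(\beta^k),\qquad \|x^k-y_{\beta^0}(x^k)\|^2=O\big(\phi(a^k)+1/\alpha^k+\beta^k\big).$$

**Note 4.** The proof of [9, Theorem 3] uses a separate argument for each of its conclusions.

- To get $a^k\to0$, it invokes a convergence lemma from [8], and then excludes a positive limit by showing that the gradients would be unbounded.
- For $\alpha^k\to\infty$, it bounds $e_{\alpha,\beta}$ by a directional derivative, encloses $g_\alpha$ by means of an auxiliary function $r_{\alpha,\beta}$ [9, Lemma 2], and passes to the limit in (2).
- For the adaptive rule, it uses a second limit argument, based on the refined lower bound in [9, Lemma 1].
- For strongly monotone $F$, it uses the refined upper bound in [9, Lemma 1] and a further gradient estimate [9, Lemma 5].

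Here the first two conclusions are read directly from (17), and the third from (14). The fourth again follows from (17), together with the bound on $\|p-q\|$ that also opens the proof of [9, Lemma 5]. The convergence lemma, the refined bounds, the enclosure of $g_\alpha$ and the rest of [9, Lemma 5] are not needed.
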